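# How Late Is Late Calibration? Weyl Clocks, Backward Stability, and Minimax Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary measurement of a diffusing nuisance loses value when it is taken after the target is acquired. For a diagonal semigroup and a bounded initial state, information $m$ collected at time $\tau>t_a$ is known to contribute about $m^{-t_a/\tau}$ to the target risk. We determine the exponent for two broad classes of parabolic dynamics that cannot be diagonalized. For every spatially analytic, time-dependent diffusivity on the torus and almost every potential, time must be measured by the clock $\phi(t)=\int_0^t\mathrm{Vol}(s)^{-2/d}ds$, where $\mathrm{Vol}$ is the volume of the diffusion metric. The exponent is $\phi(t_a)/\phi(\tau)$, and the same clock gives a Weyl law for the singular values of the propagator. Exceptional equations exist, so an arbitrarily small perturbation can change the minimax exponent. For semilinear equations with fixed diffusion, including Navier–Stokes at every viscosity, the exponent is always $t_a/\tau$. This replaces the Knops–Payne backward stability exponent by the optimal one. In both classes, the rate of any finite calibration schedule is given by a concave envelope, and two calibration times suffice for an optimal design.

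## 1 Introduction

Diffusion erases fine structure, so a late calibration measurement says little about the fine structure present at acquisition. Anonymous (2026) quantified this loss in a two-channel Gaussian experiment. For a bounded initial state and the semigroup with multipliers $e^{-tk}$, their Theorem 4.2 gives the calibration rate $m^{-t_a/\tau}$ up to a logarithm. The proof treats one mode at a time. That paper leaves open bounded-state rates for heat and noncommuting dynamics, global rates for nonlinear dynamics, and the joint choice of timing and allocation.

We consider the experiment

$$Y=\mathsf Ax+u^\theta(t_a)+n^{-1/2}\varepsilon,\qquad Z_j=u^\theta(\tau_j)+m_j^{-1/2}\xi_j,\quad 1\le j\le J.\tag{1.1}$$

Here $x$ is the target, the noises are independent standard white noises, and $u^\theta$ solves a known parabolic equation from an unknown initial state $\theta$.

The main difficulty is analytic. The late-calibration exponent is the optimal Hölder exponent of the backward parabolic problem. Logarithmic convexity and Carleman estimates give exponents such as

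$$\frac{e^{ct_a}-1}{e^{c\tau}-1},\tag{1.2}$$

where $c$ grows with the drift and with the time variation of the diffusivity. This can be exponentially smaller than $t_a/\tau$. We show which features of the dynamics actually affect the exponent.

**Contributions.** (i) For time-dependent diffusion in any dimension, we identify the optimal exponent for almost every potential. It depends only on the volume of the diffusion metric. We also obtain the leading asymptotics of the logarithms of the singular values of the propagator (Theorem 3.1). The qualification "almost every" cannot be removed (Proposition 3.2).

(ii) For fixed diffusion and first-order terms that are Hölder continuous in time, we prove backward stability with exponent $t/T$ and a remainder of optimal order (Theorem 4.1, Proposition 4.2). Pairs of nonlinear solutions attain this exponent (Theorem 4.4). The results cover Navier–Stokes flow with no-slip boundaries (Corollary 4.5).

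(iii) In both settings, we determine the minimax exponent of (1.1) for every finite schedule. This gives the auxiliary sample complexity and the optimal joint timing and allocation, up to subpolynomial factors (Theorem 2.3).

**Related work.** Logarithmic convexity and the Dirichlet quotient are classical tools (Agmon & Nirenberg, 1967; Bardos & Tartar, 1973). For Navier–Stokes, Knops & Payne (1968) obtained (1.2) with $c=2(U^2+1)/\nu$, where $U$ bounds the velocity and $\nu$ is the viscosity. Carasso (2024) describes this as the best known estimate. Carleman methods give Hölder stability for semilinear systems without identifying the optimal exponent (Chorfi & Yamamoto, 2024).

The exponent $t/T$ is classical for self-adjoint generators and their bounded perturbations, and is known for one-dimensional Burgers-type equations (Hào et al., 2015). Krein and Prozorovskaya treated autonomous analytic semigroups by complex time; see Chorfi (2025). Our Lemma C.1 is a perturbative version of that idea. Bounded drifts without continuity can produce the double-exponential decay allowed by the classical bounds (Rowan, 2025; Kukavica & Xu, 2026).

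Nickl & Titi (2024) prove logarithmic rates for Navier–Stokes data assimilation, uniformly in time. Their lower bound concerns the initial state and uses solutions on which the nonlinearity vanishes. Koch et al. (2021) prove exponential instability of backward heat equations with time-dependent coefficients. Random perturbations are known to restore Weyl asymptotics for eigenvalues of non-self-adjoint operators (Hager & Sjöstrand, 2008; Sjöstrand, 2009), and we borrow the use of random log-determinants from that work. Minimax risk requires more than an eigenvalue count, because one exceptional direction can determine it.

## 2 Clocks and auxiliary sample complexity

### 2.1 Model and clocks

The trajectories $u^\theta:[0,T]\to H$, indexed by $\theta=u^\theta(0)\in\Theta$, take values in a closed subspace $H$ of a real Hilbert space with orthonormal basis $(e_k)$. Write $\|y\|_r^2=\sum_k k^{2r}\langle y,e_k\rangle^2$ and $\|y\|=\|y\|_0$. Let $\mathsf Ae_k=k^{-\alpha}e_k$ with $\alpha\ge0$. The basis need not diagonalize the dynamics.

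Fix $t_a,\tau_1,\dots,\tau_J\in(0,T)$ and $\beta,R>0$. For $n,m_j\ge1$, define

$$\mathcal R_{n,\boldsymbol m}=\inf_{\hat x}\sup_{\|x\|_\beta\le R,\ \theta\in\Theta}\mathbb E\|\hat x-x\|^2,\qquad r_n=n^{-2\beta/(2\beta+2\alpha+1)}.$$

**Assumption 2.1 (Smoothing).** For every $t\in(0,T)$ and $r\ge0$, $\sup_{\theta\in\Theta}\|u^\theta(t)\|_r<\infty$.

Uniform bounds in all Sobolev spaces at positive times suffice if $(e_k)$ is the Fourier basis of a torus, ordered by frequency. They also suffice for orthonormal polynomials on a smooth bounded domain, ordered by degree.

A *difference* is a function $w=u^\theta-u^{\theta'}$ with $\theta,\theta'\in\Theta$.

**Definition 2.2 (Clock).** A continuous, strictly increasing function $\phi$ with $\phi(0)=0$ is a *clock* for the dynamics if the following conditions hold.

(C1) For all $0<s<t<s'<T$ and $\eta>0$, there is $C$ such that every difference satisfies $\|w(t)\|\le C\|w(s)\|$ and, for all $\lambda\ge0$,

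$$\|w(t)\|\le Ce^{\eta\lambda}\Big(e^{-\lambda(\phi(t)-\phi(s))}\|w(s)\|+e^{\lambda(\phi(s')-\phi(t))}\|w(s')\|\Big).\tag{2.1}$$

(C2) For every $\eta>0$, all sufficiently large $\lambda$, and every $b\ge\eta\lambda$, some difference satisfies

$$\big|\log\|w(t)\|+b+\lambda\phi(t)\big|\le\eta\lambda,\qquad 0\le t\le T.\tag{2.2}$$

Condition (C1) is a backward stability estimate. Condition (C2) supplies pairs of solutions that attain it.

### 2.2 The minimax timing law

Set $p=\phi(t_a)$, $p_j=\phi(\tau_j)$, $L_j=\log m_j$, and $p_0=L_0=0$. Define

$$\Psi=\max\Big\{\max_{p_i\le p}L_i,\ \max_{p_i<p<p_j}\frac{(p_j-p)L_i+(p-p_i)L_j}{p_j-p_i}\Big\}.\tag{2.3}$$

This is the value at $p$ of the least concave nondecreasing majorant of the points $(p_j,L_j)$. The point $(0,0)$ represents the a priori bound on the state. Multiplying $\phi$ by a positive constant leaves $\Psi$ unchanged.

**Theorem 2.3 (Concave-envelope law).** *Suppose Assumption 2.1 holds and $\phi$ is a clock. For every $\eta>0$ there are $c,C>0$ such that, for all $n\ge1$ and all budgets with $\max_jm_j$ sufficiently large,*

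$$c\big(r_n\vee e^{-(1+\eta)\Psi}\big)\le\mathcal R_{n,\boldsymbol m}\le C\big(r_n\vee e^{-(1-\eta)\Psi}\big).$$

*The lower bound does not use (C1).*

For one channel the rate is

$$r_n\vee m^{-\min\{1,\ \phi(t_a)/\phi(\tau)\}+o(1)}.\tag{2.4}$$

With $q=2\beta/(2\beta+2\alpha+1)$, the nuisance-free rate therefore requires the budget $m=n^{q\max\{1,\phi(\tau)/\phi(t_a)\}+o(1)}$.

### 2.3 Joint timing and allocation

Early and late measurements reinforce each other. Suppose $\phi(t)=t$. Information $m^{1/2}$ at time $t_a/2$ gives calibration exponent $1/2$, as does information $m$ at time $2t_a$. Together they give exponent $2/3$.

Now suppose one unit of information at $\tau_j$ costs $c_j$, and the total budget is $\mathsf M\ge2\max_jc_j$. No allocation improves on the infeasible choice $m_j=\mathsf M/c_j$ for all $j$. For that choice, the maximum in (2.3) involves at most two channels. Giving each of them half the budget reduces $\Psi$ by at most $\log2$. One measurement time, or two on opposite sides of $t_a$, thus attains the optimal exponent.

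## 3 Time-dependent diffusion and the Weyl clock

On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with spatial variable $y$, consider

$$\partial_tu=\operatorname{div}\big(a(t,y)\nabla u\big)-V(t,y)u,\qquad \Theta=\{\|\theta\|_{L^2}\le\rho\},\quad\rho>0.\tag{3.1}$$

Fix $\varrho_0\in(0,1)$, and let $\mathcal A$ be the space of real analytic functions with finite norm $\sum_{q\in\mathbb Z^d}|\hat v(q)|e^{\varrho_0|q|}$. The matrix $a$ is symmetric and uniformly positive definite, with entries in $C^1([0,T];\mathcal A)$. With $\omega_d$ the volume of the unit ball, define the *Weyl clock*

$$\phi(t)=4\pi^2\int_0^t\big(\omega_d\mathrm{Vol}(s)\big)^{-2/d}ds,\qquad \mathrm{Vol}(s)=\int_{\mathbb T^d}\det a(s,y)^{-1/2}dy.\tag{3.2}$$

We use "almost every potential" in the sense of prevalence (Hunt et al., 1992). Take any $V_0\in C([0,T];\mathcal A)$, any $\sigma>0$, and a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. Set

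$$V=V_0+\sigma\sum_{i,l\ge0}\sum_{q\in\mathbb Z^d}e^{-i^{3/2}-|q|}\chi(2^it-l)\big(\zeta_{ilq}\cos(q\cdot y)+\zeta'_{ilq}\sin(q\cdot y)\big),\tag{3.3}$$

where the coefficients are independent and uniform on $[-1,1]$. The perturbation is $O(\sigma)$ in every $C^r$ norm. The potential is drawn once and is known to the statistician.

**Theorem 3.1 (Almost sure Weyl clock).** *For every $a$, $V_0$ and $\sigma>0$, the following statements hold almost surely.*

*(i) The function (3.2) is a clock for (3.1), and Assumption 2.1 holds in the Fourier basis. Hence Theorem 2.3 applies to every schedule.*

*(ii) For every $t\in(0,T]$, the singular values of the propagator $\mathsf E(t,0)$ satisfy*

$$\lim_{N\to\infty}N^{-2/d}\log s_N\big(\mathsf E(t,0)\big)=-\phi(t).$$

In particular, every volume-preserving change of the diffusivity has exponent $t_a/\tau$ almost surely, however large or anisotropic it is.

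**Proposition 3.2 (Exceptional equations exist).** *Let $d=2$, $a=\operatorname{diag}(e^t,e^{-t})$ and $V_0=0$, with one channel at $\tau>t_a$. For every $\sigma>0$, the calibration term is almost surely $m^{-t_a/\tau+o(1)}$. For $\sigma=0$, the risk is at least $m^{-\vartheta-o(1)}$, where*

$$\vartheta=\frac{e^{t_a}-1}{e^\tau-1}<\frac{t_a}{\tau}.$$

Without a potential, each Fourier mode in this example keeps its identity while its eigenvalue crosses many others. A generic potential couples the modes. At frequency $\kappa$, a coupling of size $e^{-o(\kappa^2)}$ is significant, because competing decay factors have size $e^{-c\kappa^2}$. The $N$th decay rate then follows the $N$th instantaneous eigenvalue, whose leading term depends only on volume. Appendix B proves that a random potential provides this much coupling in every relevant direction simultaneously.

## 4 Nonlinear dynamics with fixed diffusion

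When the diffusivity is fixed, the Weyl clock is proportional to $t$. In this case no randomization is needed, and the equation may be nonlinear.

### 4.1 The sharp backward stability exponent

Let $G\ge1$ be self-adjoint on $H$, let $M\ge1$, and let $\gamma\in(0,1]$. On an interval $I$, the class $\mathcal P(M,\gamma)$ consists of those $w\in H^1(I;H)\cap L^2(I;\operatorname{dom}G)$ for which there are linear operators $B(t)$ with

$$\|\dot w+Gw+B(t)w\|\le M\|w\|\quad\text{a.e.},$$
$$\|B(t)G^{-1/2}\|\le M,\qquad\|(B(t)-B(s))G^{-1/2}\|\le M|t-s|^\gamma.\tag{4.1}$$

No symmetry, commutation or smallness is required of $B$.

**Theorem 4.1 (Backward stability with exponent $t/T$).** *A nonzero $w\in\mathcal P(M,\gamma)$ on $[0,T]$ never vanishes. With $\ell=e+\log^+(\|w(0)\|/\|w(T)\|)$, it satisfies*

$$\|w(t)\|\le\exp\Big(\frac{C\ell}{\log\ell}\Big)\|w(0)\|^{1-t/T}\|w(T)\|^{t/T},\tag{4.2}$$

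*where $C$ depends only on $M$, $\gamma$ and $T$.*

Thus $\|w(0)\|\le1$ and $\|w(T)\|\le\delta$ imply $\|w(t)\|\le\delta^{t/T-o(1)}$ as $\delta\to0$. The size of the drift affects only the remainder.

**Proposition 4.2 (Sharpness).** *The order $\ell/\log\ell$ in (4.2) cannot be reduced uniformly in $G$. If one assumes only $\|\dot w+Gw\|\le M\|G^{1/2}w\|$, the inequality fails with any remainder $e^{o(\ell)}$.*

### 4.2 Semilinear equations and Navier–Stokes

**Assumption 4.3 (Semilinear dynamics).** The operator $G$ has compact inverse, with eigenvalues $\lambda_N\to\infty$ and $\lambda_{N+1}/\lambda_N\to1$. In addition:

(a) For each $t_0>0$, all differences lie in one class $\mathcal P(M,\gamma)$ on $[t_0,T]$.

(b) For some $\theta_0$, $r\ge0$ and $\rho>0$, the class $\Theta$ contains $\{\theta_0+z:\|G^rz\|\le\rho\}$. The differences generated by this subset lie in one class $\mathcal P(M,\gamma)$ on $[0,T]$.

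**Theorem 4.4 (Physical time is the semilinear clock).** *Under Assumption 4.3, $\phi(t)=t$ is a clock.*

The heat equation and the reaction–diffusion equation of Anonymous (2026) satisfy Assumption 4.3 on an $L^2$ ball, with $B=0$. Transport nonlinearities require the full class (4.1).

**Corollary 4.5 (Navier–Stokes).** *Consider the incompressible Navier–Stokes equations with any viscosity $\nu>0$ and a smooth time-independent force. The domain is either a torus, with mean-zero fields, or a smooth bounded domain with no-slip conditions. Use the corresponding basis from Section 2.1. Theorem 2.3 holds with $\phi(t)=t$ in each of these cases:*

*(i) The dimension is two, and $\Theta$ is a ball of initial energy.*

*(ii) The dimension is three, $\Theta$ contains a ball in the domain of the Stokes operator, and its solutions are uniformly bounded in $H^2$ on $[0,T]$.*

## 5 Conclusion

In the settings studied here, the cost of late calibration is determined by the principal part of the equation. Fixed diffusion gives physical time, even with nonlinear transport. Variable diffusion gives the Weyl clock almost surely. A concave envelope in that clock then determines the value of any finite schedule.

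The statistical results identify exponents and leave subpolynomial factors open. These factors may be large at small viscosity or small $\sigma$. Theorem 3.1 concerns linear equations with spatially analytic coefficients. Quasilinear dynamics and a description of all exceptional potentials remain open.

## References

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

Anonymous. When does auxiliary calibration improve target recovery? Nuisance geometry, sample complexity, and timing. Submission to ICLR 2027, 2026.

C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.*, 50, 1973.

A. S. Carasso. Data assimilation in 2D incompressible Navier–Stokes equations, using a stabilized explicit $O(\Delta t)^2$ leapfrog finite difference scheme run backward in time. arXiv:2411.14617, 2024.

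S. E. Chorfi. Logarithmic convexity of evolution equations and application to inverse problems. arXiv:2506.19954, 2025.

S. E. Chorfi and M. Yamamoto. Stability of backward-in-time semilinear coupled parabolic systems. arXiv:2405.03653, 2024.

P. Constantin and C. Foias. *Navier–Stokes Equations*. University of Chicago Press, 1988.

C. Foias and R. Temam. Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.*, 87, 1989.

M. Hager and J. Sjöstrand. Eigenvalue asymptotics for randomly perturbed non-selfadjoint operators. *Math. Ann.*, 342, 2008.

D. N. Hào, N. V. Duc, and N. V. Thang. Stability estimates for Burgers-type equations backward in time. *J. Inverse Ill-Posed Probl.*, 23, 2015.

B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27, 1992.

R. J. Knops and L. E. Payne. On the stability of solutions of the Navier–Stokes equations backward in time. *Arch. Rational Mech. Anal.*, 29, 1968.

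H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, 2021. arXiv:2012.01855.

I. Kukavica and Q. Xu. Quantitative parabolic decay with bounded drift. arXiv:2610.02685, 2026.

G. Métivier. Valeurs propres d'opérateurs définis par la restriction de systèmes variationnels à des sous-espaces. *J. Math. Pures Appl.*, 57, 1978.

R. Nickl and E. S. Titi. On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier–Stokes equations. *Ann. Statist.*, 52, 2024.

K. Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. Preprint, 2025.

J. Sjöstrand. Eigenvalue distribution for non-self-adjoint operators with small multiplicative random perturbations. *Ann. Fac. Sci. Toulouse*, 18, 2009.

R. Temam. *Navier–Stokes Equations and Nonlinear Functional Analysis*. SIAM, 2nd edition, 1995.

## A Proof of the concave-envelope law

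Write $L=\max_jL_j$. Since $Lp/\phi(T)\le\Psi\le L$, it suffices to prove Theorem 2.3 with errors $O(\eta L)$ in the exponent, for $0<\eta<1$. Constants in this $O$-notation do not depend on $\eta$. Multiplicative constants may.

**Upper bound.** Put

$$Q(\theta)=\sum_{j=1}^Jm_j\|Z_j-u^\theta(\tau_j)\|_{-1}^2.$$

Choose a sequence in $\Theta$ whose calibration means are dense among all calibration means. Let $\hat\theta$ be its first element with $Q(\hat\theta)\le\inf Q+1$. For the true state $\theta$ and $w=u^{\hat\theta}-u^\theta$,

$$\sum_jm_j\|w(\tau_j)\|_{-1}^2\le\Xi:=2+4\sum_j\|\xi_j\|_{-1}^2,\qquad\mathbb E\Xi<\infty.$$

Interpolation and Assumption 2.1 give $\|w(\tau_j)\|\le C\|w(\tau_j)\|_{-1}^{1-\eta}$. Therefore

$$\|w(\tau_j)\|^2\le C\Xi e^{-L_j+\eta L}.\tag{A.1}$$

Choose $\tau_0\in(0,t_a)$ with $\phi(\tau_0)\le\eta$. Assumption 2.1 gives (A.1) for $j=0$ as well. We claim that

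$$\|w(t_a)\|^2\le C\Xi e^{-\Psi+O(\eta L)}.\tag{A.2}$$

If $\Psi=L_i$ with $p_i\le p$, this follows from (A.1) and the forward bound in (C1). Otherwise a pair with $p_i<p<p_j$ and $L_j>L_i$ attains (2.3). Apply (2.1) at the times $\tau_i,t_a,\tau_j$ with

$$2\lambda=\frac{L_j-L_i}{p_j-p_i}=O(L).$$

Since $L_i+2\lambda(p-p_i)=L_j-2\lambda(p_j-p)=\Psi$, the claim follows.

Interpolation also gives $\|w(t_a)\|_\alpha\le C\|w(t_a)\|^{1-\eta}$, so (A.2) holds in $\|\cdot\|_\alpha$. Define

$$\hat x_k=k^\alpha\big(Y_k-\langle u^{\hat\theta}(t_a),e_k\rangle\big)\mathbf 1\{k\le n^{1/(2\beta+2\alpha+1)}\}.$$

Its risk is at most $Cr_n+2\mathbb E\|w(t_a)\|_\alpha^2$, which proves the upper bound.

**Lower bound.** Fixing $\theta$ leaves the classical sequence model, whose risk is of order $r_n$.

The concave majorant has a supporting line at $p$. Hence there are $b_0,\mu\ge0$ with $b_0+\mu p=\Psi$ and $b_0+\mu p_j\ge L_j$ for every $j$. In particular $\mu\le L/p$. Apply (C2) with

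$$\lambda=\mu/2+\sqrt L,\qquad b=b_0/2+\eta\lambda+\log J.$$

For large $L$, the resulting difference $w=u^{\theta_+}-u^{\theta_-}$ satisfies

$$\sum_jm_j\|w(\tau_j)\|^2\le1,\qquad e^{-\Psi-O(\eta L)}\le\|w(t_a)\|^2\le e^{-\Psi}.$$

Set $x_k^\pm=\mp\frac12k^\alpha\langle w(t_a),e_k\rangle$. By interpolation, $\|x^\pm\|_\beta=\frac12\|w(t_a)\|_{\alpha+\beta}\le R$ for large $L$.

The parameters $(x^\pm,\theta_\pm)$ have the same acquisition mean, and their Kullback–Leibler divergence is at most $1/2$. Their targets are at distance at least $\|w(t_a)\|$. Le Cam's two-point bound completes the proof. □

## B Random potentials and the Weyl clock

### B.1 Dirichlet quotients and a one-variable estimate

Suppose $\dot w+G(t)w=f$, where $G(t)\ge1$ is self-adjoint. Where $w\neq0$, set

$$F=-\log\|w\|,\qquad\Lambda=\frac{\langle Gw,w\rangle}{\|w\|^2},\qquad v=\frac{\|(G-\Lambda)w\|^2}{\|w\|^2}.$$

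Differentiation gives

$$\Lambda'=-2v+\frac{\langle\dot Gw,w\rangle+2\operatorname{Re}\langle f,(G-\Lambda)w\rangle}{\|w\|^2}.$$

Together with the energy identity, this yields the classical inequalities

$$|F'-\Lambda|\le\frac{\|f\|}{\|w\|},\qquad\Lambda'+v\le\frac{\langle\dot Gw,w\rangle+\|f\|^2}{\|w\|^2}.\tag{B.1}$$

In both settings of this paper they imply $\Lambda'\le C\Lambda$ and $|F'|\le C\Lambda$. A nonzero solution therefore cannot vanish later.

For the rest of this appendix, let $G(t)=c_0-\operatorname{div}(a\nabla)$. Choose $c_0\ge1+\sup|V|$, where the supremum also runs over complex coefficients of modulus at most $2$ in (3.3). This shift multiplies solutions by $e^{-c_0t}$ and does not affect the conclusions. It makes the propagator $\mathsf E$ of $\dot w+(G+V)w=0$ a contraction for all these coefficients.

For real coefficients, (B.1) gives

$$\Lambda'\le C\Lambda,\qquad|F'-\Lambda|\le C.\tag{B.2}$$

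Adjoint solutions satisfy the same bounds in reversed time. All constants below are uniform over real coefficients in $[-1,1]$.

**Lemma B.1.** *Let $\mathcal U\subset\mathbb C$ be an open neighbourhood of $[-1,1]$. Suppose $\psi$ is holomorphic on $\mathcal U$, $|\psi|\le1$, and $\max_{[-1,1]}|\psi|\ge e^{-A}$. Then*

$$\int_{-1}^1\log|\psi|\ge-C_{\mathcal U}A,\qquad\int_{-1}^1|\psi'/\psi|^{1/2}\le C_{\mathcal U}(1+A).$$

*Proof.* Shrink $\mathcal U$ to an ellipse and map it conformally onto the unit disc. The segment becomes a smooth arc in some disc $|z|\le r<1$. By Jensen's formula, $\psi$ has at most $CA$ zeros in $|z|\le(1+r)/2$.

Divide by their Blaschke factors. The quotient $\psi_0$ satisfies $|\psi|\le|\psi_0|\le1$ and has no zeros in that disc. Harnack's inequality bounds $-\log|\psi_0|$ and its gradient by $CA$ on $|z|\le r$. Each Blaschke factor contributes $O(1)$ to each integral, since $\log|z-z_i|$ and $|z-z_i|^{-1/2}$ have bounded integrals on the arc. □

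### B.2 Products of forward and backward solutions

Fix $N$ and put $\kappa=N^{1/d}$. Let $\mathcal S(t)$ be the span of the first $N$ eigenfunctions of $G(t)$, and let $\lambda_N(t)$ be the $N$th eigenvalue. Weyl's law states that, for each $t$,

$$\lambda_N(t)=\kappa^2(\phi'(t)+o(1)).\tag{B.3}$$

For $s\le t\le s'$, define

$$\mathcal F_s(t)=\mathsf E(t,s)\mathcal S(s),\qquad\mathcal B_{s'}(t)=\mathsf E(s',t)^*\mathcal S(s').$$

A *direction* is a function $W(t,y)$ that multiplies one of the random coefficients in (3.3).

**Lemma B.2 (Every pair is coupled).** *Fix $s<t_*<s'$. For large $N$ there is a deterministic set $\mathcal W$ of $O(N)$ directions with the following property. If $f(t)=\mathsf E(t,s)f_0$ and $g(t)=\mathsf E(s',t)^*g_0$, where $f_0\in\mathcal S(s)$ and $g_0\in\mathcal S(s')$, then*

$$\max_{W\in\mathcal W}\Big|\int_s^{s'}\langle Wf,g\rangle\,dt\Big|\ge e^{-C\kappa^{3/2}}\|f(t_*)\|\,\|g(t_*)\|.$$

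*Proof.* Normalize $\|f(t_*)\|=\|g(t_*)\|=1$. By (B.2), both Dirichlet quotients are $O(\kappa^2)$. Hence $\log\|f\|$ and $\log\|g\|$ are $O(\kappa^2)$-Lipschitz.

*Step 1: spatial analyticity.* We use the weighted energy method of Foias & Temam (1989). Let $|D|=(-\Delta)^{1/2}$. For a cutoff $K$ and $t_0\le t\le t_0+\varrho/\kappa$, put

$$\Omega(t)=\exp\big(\kappa(t-t_0)\min(|D|,K)\big).$$

Expanding $a$ in Fourier series gives

$$\|\Omega a\Omega^{-1}-a\|\le\sum_q|\hat a(q)|(e^{\varrho|q|}-1).$$

Fix $\varrho\in(0,\varrho_0]$ so that this is at most half the ellipticity constant. Also $\|\Omega V\Omega^{-1}\|\le C$. For $z=\Omega f$,

$$\tfrac12\tfrac d{dt}\|z\|^2\le\kappa\|\nabla z\|\|z\|-c\|\nabla z\|^2+C\|z\|^2\le C\kappa^2\|z\|^2.$$

Letting $K\to\infty$ yields

$$\|e^{\varrho|D|}f(t)\|\le e^{C\kappa}\|f(t-\varrho/\kappa)\|.\tag{B.4}$$

This estimate holds for every solution and every $\kappa\ge1$. Apply it to $f$, and in reversed time to $g$. For $|t-t_*|\le1/\kappa$ we obtain

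$$\|e^{\varrho|D|}f(t)\|+\|e^{\varrho|D|}g(t)\|\le e^{C\kappa}.\tag{B.5}$$

*Step 2: a lower bound for the product.* At time $t_*$, both functions extend holomorphically to $|\operatorname{Im}y|\le\varrho/2$, with bound $e^{C\kappa}$. Choose $y_\pm\in[0,2\pi]^d$ with $|f(y_-)|,|g(y_+)|\ge(2\pi)^{-d/2}$.

Restrict both functions to the complex line through these points and divide by $e^{C\kappa}$. By Lemma B.1, the averages of $\log|f|$ and $\log|g|$ over the segment $[y_-,y_+]$ are at least $-C\kappa$. Adding the two averages gives

$$\sup_y|f(t_*,y)g(t_*,y)|\ge e^{-C\kappa}.\tag{B.6}$$

*Step 3: selecting a direction.* Let $h_q(t)=\int f(t,y)g(t,y)e^{-\mathrm iq\cdot y}dy$. For $|t-t_*|\le1/\kappa$, the equations and (B.5) imply

$$|h_q(t)|\le e^{C\kappa-\varrho|q|},\qquad|\dot h_q(t)|\le e^{C\kappa}.$$

By (B.6), there is a constant $C_1$ such that $|h_q(t_*)|\ge e^{-C_1\kappa}$ for some $|q|\le C_1\kappa$.

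Take $i=\lceil C_2\kappa\rceil$ with $C_2$ sufficiently large, and $l=\lfloor2^it_*\rfloor$. On $[l2^{-i},(l+1)2^{-i}]$, either the real or the imaginary part of $h_q$ has constant sign and modulus at least $e^{-C_1\kappa}/4$.

Let $\mathcal W$ consist of the sine and cosine directions with these $i,l$ and with $|q|\le C_1\kappa$. One of them gives an integral of modulus at least $c\sigma2^{-i}e^{-i^{3/2}-2C_1\kappa}$. This proves the lemma. □

### B.3 Transversality

Let $\mathbb D=T\mathbb Q\cap[0,T]$.

**Proposition B.3.** *Almost surely, the following holds for every $s<t_*<s'$ in $\mathbb D$. For all sufficiently large $N$, the projection $\Pi_{s,t_*,s'}$ onto $\mathcal F_s(t_*)$ along $\mathcal B_{s'}(t_*)^\perp$ exists, and*

$$\|\Pi_{s,t_*,s'}\|\le e^{C\kappa^{3/2}}.$$

*Proof.* Fix the triple and $N$. Condition on all random coefficients except those of the directions in $\mathcal W$. Write $\partial_W$ for differentiation in the coefficient of $W$.

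Let $(\varphi_i)$ and $(\varphi'_j)$ be real orthonormal bases of $\mathcal S(s)$ and $\mathcal S(s')$. They do not depend on $V$. Define the leading minors

$$\Delta_r=\det\big(\langle\mathsf E(s',s)\varphi_i,\varphi'_j\rangle\big)_{i,j\le r},\qquad\Delta_0=1.$$

They are entire functions of the remaining coefficients. Since $\mathsf E$ is a contraction, $|\Delta_r|\le1$ on the polydisc of radius $2$.

*Step 1: differentiating the pivots.* Consider a real point of the cube where $\Delta_{r-1}\ne0$. There is a unique solution $f_r$ with

$$f_r(s)\in\varphi_r+\operatorname{span}(\varphi_1,\dots,\varphi_{r-1}),\qquad f_r(s')\perp\varphi'_1,\dots,\varphi'_{r-1}.$$

Likewise, there is a unique adjoint solution $g_r$ with

$$g_r(s')\in\varphi'_r+\operatorname{span}(\varphi'_1,\dots,\varphi'_{r-1}),\qquad g_r(s)\perp\varphi_1,\dots,\varphi_{r-1}.$$

The Schur complement formula gives

$$S_r:=\Delta_r/\Delta_{r-1}=\langle\mathsf E(s',s)f_r(s),g_r(s')\rangle=\langle f_r(t_*),g_r(t_*)\rangle.$$

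The derivative of $f_r(s)$ lies in the span of $\varphi_1,\dots,\varphi_{r-1}$, so it contributes nothing to $\partial_WS_r$. The same is true of $g_r(s')$. Duhamel's formula therefore gives

$$\partial_WS_r=-\int_s^{s'}\langle Wf_r,g_r\rangle\,dt.\tag{B.7}$$

By Lemma B.2, one of these derivatives is nonzero. By induction, no $\Delta_r$ vanishes identically. The logarithm of the modulus of a nonzero real analytic function is locally integrable. Hence

$$A_r:=-\mathbb E\log|\Delta_r|\in[0,\infty).$$

*Step 2: bounding the minors.* Put $A=\max_{r\le N}A_r$ and

$$Q_r=\sum_{W\in\mathcal W}\Big(\Big|\frac{\partial_W\Delta_r}{\Delta_r}\Big|^{1/2}+\Big|\frac{\partial_W\Delta_{r-1}}{\Delta_{r-1}}\Big|^{1/2}\Big).$$

Apply Lemma B.1 in one coefficient at a time, using the mean of $-\log|\Delta_r|$ in that coefficient as its parameter. Averaging over the other coefficients gives

$$\mathbb EQ_r\le CN(1+A).\tag{B.8}$$

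Since $|\partial_WS_r|\le|S_r|Q_r^2$, equation (B.7) and Lemma B.2 imply

$$\|f_r(t_*)\|\,\|g_r(t_*)\|\le e^{C\kappa^{3/2}}Q_r^2|S_r|.\tag{B.9}$$

The left side is at least $e^{-C\kappa^2}$, by (B.2) and $\|f_r(s)\|,\|g_r(s')\|\ge1$. Take logarithms and expectations, and use Jensen's inequality with (B.8). This gives

$$A_r-A_{r-1}=-\mathbb E\log|S_r|\le C\kappa^2+2\log(1+A).$$

Summation yields $A\le CN\kappa^2+2N\sqrt A$. Since $A$ is finite, $A\le CN^2\kappa^2$.

*Step 3: the projection.* We now have $\sum_r\mathbb EQ_r\le N^C$, uniformly in the conditioned coefficients. Thus

$$\mathbb P\big(\max_rQ_r>e^\kappa\big)\le N^Ce^{-N^{1/d}},$$

which is summable in $N$. By construction, $\langle f_r,g_{r'}\rangle=0$ for $r\ne r'$. Consequently

$$\Pi_{s,t_*,s'}=\sum_{r=1}^NS_r^{-1}\langle\,\cdot\,,g_r(t_*)\rangle f_r(t_*).$$

The bound follows from (B.9) and the Borel–Cantelli lemma. There are only countably many triples. □

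### B.4 Proof of Theorem 3.1

Work on the event of Proposition B.3. We first prove that, for fixed $t<t'$ in $\mathbb D$,

$$\|\mathsf E(t',t)f\|\ge e^{-\kappa^2(\phi(t')-\phi(t)+o(1))}\|f\|,\qquad f\in\mathcal F_0(t),\tag{B.10}$$

$$\|\mathsf E(t',t)z\|\le e^{-\kappa^2(\phi(t')-\phi(t)-o(1))}\|z\|,\qquad z\perp\mathcal B_T(t),\tag{B.11}$$

uniformly in $f$ and $z$.

*A short step.* Let $0<t<t'=t+\delta<T$ and $\mathsf E=\mathsf E(t',t)$. Applied to adjoint solutions, (B.2) gives

$$\|\mathsf E^*h\|\ge e^{-\delta e^{C\delta}\lambda_N(t')-C}\|h\|\quad\text{if }h\in\mathcal S(t'),\tag{B.12}$$

$$\|\mathsf E^*h\|\le e^{-\delta e^{-C\delta}\lambda_N(t)+C}\|h\|\quad\text{if }\mathsf E^*h\perp\mathcal S(t).\tag{B.13}$$

In the first case the Dirichlet quotient starts at or below $\lambda_N(t')$. In the second it ends at or above $\lambda_N(t)$. By (B.3) and the Lipschitz continuity of $\phi'$, both exponents equal

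$$-\kappa^2\big(\phi(t')-\phi(t)+O(\delta^2)+o(1)\big).$$

For $f\in\mathcal F_0(t)$, the vector $\Pi_{0,t,t'}^*f$ lies in $\mathcal B_{t'}(t)$. Write it as $\mathsf E^*h$ with $h\in\mathcal S(t')$. Then

$$\|f\|^2=\langle\mathsf Ef,h\rangle\le\|\mathsf Ef\|\|h\|,\qquad\|\mathsf E^*h\|\le e^{C\kappa^{3/2}}\|f\|.$$

With (B.12), this proves (B.10) up to an additional factor $e^{O(\delta^2\kappa^2)}$.

If $z\perp\mathcal B_T(t)$, then $\mathsf Ez\perp\mathcal B_T(t')$. Hence $\Pi_{t,t',T}\mathsf Ez=0$, and

$$\|\mathsf Ez\|\le\big(1+\|\Pi_{t,t',T}\|\big)\operatorname{dist}\big(\mathsf Ez,\mathcal F_t(t')\big).$$

The distance is the supremum of $\langle z,\mathsf E^*h\rangle$ over unit vectors $h\perp\mathcal F_t(t')$. Each such $h$ satisfies $\mathsf E^*h\perp\mathcal S(t)$. Thus (B.13) proves (B.11) up to the same additional factor.

*Long intervals.* Multiply these estimates over a fixed partition in $\mathbb D$ of mesh $\delta$. The total error in the exponent is $\kappa^2(O(\delta)+o(1))$. A step touching $0$ or $T$ also costs only $O(\delta\kappa^2)$: use $\Lambda=O(\kappa^2)$ for (B.10), and contractivity for (B.11). Letting $N\to\infty$ and then $\delta\to0$ proves both estimates.

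*Condition (C1).* For interior times in $\mathbb D$, put $\Pi(t)=\Pi_{0,t,T}$. The propagator preserves both its range and its kernel, so $\Pi(t')\mathsf E(t',t)=\mathsf E(t',t)\Pi(t)$.

Given $s<t<s'$, bound $\Pi(t)w(t)$ from time $s'$ using (B.10). Bound $(1-\Pi(t))w(t)$ from time $s$ using (B.11). The projections have norm $e^{o(\kappa^2)}$. Taking $N=\lceil\lambda^{d/2}\rceil$ proves (2.1) for large $\lambda$. For bounded $\lambda$, it follows from contractivity.

To pass to arbitrary times, move $s$ and $s'$ slightly to the right and $t$ slightly to the left, into $\mathbb D$. Since $\|w\|$ is nonincreasing and $\phi$ is continuous, this changes only $\eta$. The forward bound is contractivity.

*Condition (C2).* Choose a unit vector $f$ in the $N$-dimensional space $\mathcal S(0)$ that is orthogonal to the space $\mathcal B_T(0)$ of index $N-1$. Both (B.10) and (B.11) apply, and give

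$$\kappa^{-2}\log\|\mathsf E(t,0)f\|\longrightarrow-\phi(t),\qquad t\in\mathbb D.$$

Monotonicity makes the convergence uniform on $[0,T]$. With $N=\lceil\lambda^{d/2}\rceil$, the initial states $e^{-b}f$ and $0$ lie in $\Theta$ for large $\lambda$ and satisfy (2.2).

*Smoothing and singular values.* Assumption 2.1 follows from (B.4). By the min–max principle, (B.10) with initial time $0$ bounds $s_N$ from below, and (B.11) bounds $s_{N+1}$ from above. This proves (ii) on $\mathbb D$. Monotonicity of the singular values in time extends it to $(0,T]$. □

*Proof of Proposition 3.2.* The volume is constant, so Theorem 3.1 gives the claim for $\sigma>0$. For $\sigma=0$, the solutions $e^{-j^2(e^t-1)}\cos(jy_1)$ verify (C2) with $\phi(t)=e^t-1$. Apply the lower bound of Theorem 2.3. Strict convexity of $e^t$ gives $\vartheta<t_a/\tau$. □

## C Fixed diffusion and nonlinear dynamics

### C.1 A three-time inequality

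We complexify $H$ where needed. For a bounded perturbation of size $S$, the Dirichlet quotient gives a three-time inequality with constant $e^{O(S^2)}$. The improvement to $e^{O(S)}$ below is what removes the drift from the exponent.

**Lemma C.1.** *There is an absolute constant $C_0$ with the following property. Let $A=A_0+A_1$, where $A_0$ is self-adjoint, $\|A_1\|\le S$ and $S\ge1$. Let $y\in H^1(-1,1;H)\cap L^2(-1,1;\operatorname{dom}A_0)$ be nonzero at both endpoints. If*

$$\|\dot y+Ay\|\le\epsilon(t)\|y\|,\qquad\|\epsilon\|_{L^2}\le e^{-C_0S},$$

*then $\|y(0)\|^2\le e^{2C_0S}\|y(-1)\|\,\|y(1)\|$.*

*Proof.* Replace $y$ by $e^{\mu t}y$ and $A_0$ by $A_0-\mu$, choosing $\mu$ so that both endpoint norms equal some $b$. Bounded perturbation of a unitary group gives $\|e^{-\mathrm isA}\|\le e^{S|s|}$ for real $s$. On the strip $|r|\le1$, set

$$U(r+\mathrm is)=\psi(r+\mathrm is)e^{-\mathrm isA}y(r),\qquad\psi(z)=e^{-S\cos z}.$$

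Then $2\bar\partial U=\psi e^{-\mathrm isA}(\dot y+Ay)$. Since $\cos r\ge1/2$,

$$|\psi(r+\mathrm is)|e^{S|s|}\le e^{S(|s|-\frac12\cosh s)}\le e^{3S-|s|},\qquad|\psi(r)|\ge e^{-S}.$$

Put $\mathcal K(r)=(2\pi)^{-1}\int_{\mathbb R}e^{-|s|}|r+\mathrm is|^{-1}ds$. Its singularity is logarithmic, so $c_1=\|\mathcal K\|_{L^4(-2,2)}$ is finite. For $|t|<1$, the Cauchy–Pompeiu formula gives

$$\|y(t)\|\le e^{4S}\Big(b\mathcal K(1-t)+b\mathcal K(1+t)+\int_{-1}^1\mathcal K(r-t)\|\dot y+Ay\|\,dr\Big).\tag{C.1}$$

This holds first for $y\in C^1([-1,1];\operatorname{dom}A_0)$, with its own endpoint norms, and then by density.

By Hölder's inequality, the integral is at most $c_1\|\epsilon\|_{L^2}\|y\|_{L^4}$. Take the $L^4$ norm of (C.1). If $C_0$ is large, the last term can be absorbed, giving $\|y\|_{L^4}\le4c_1e^{4S}b$. Substituting this into (C.1) at $t=0$ proves the lemma. □

### C.2 Almost monotonicity of the Dirichlet quotient

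For $w\in\mathcal P(M,\gamma)$, we have $\|\dot w+Gw\|\le2M\sqrt\Lambda\|w\|$. Thus (B.1) becomes

$$|F'-\Lambda|\le2M\sqrt\Lambda,\qquad\Lambda'+v\le4M^2\Lambda.\tag{C.2}$$

In particular $F'\ge-M^2$, so

$$\|w(t)\|\le e^{M^2(t-s)}\|w(s)\|,\qquad s\le t.\tag{C.3}$$

Together with the observation after (B.1), this shows that $w$ vanishes either identically or nowhere. The function $\omega(\lambda)=\lambda/\log(e+\lambda)$ is increasing and concave on $[0,\infty)$.

**Proposition C.2.** *For nonzero $w\in\mathcal P(M,\gamma)$ on $[0,T]$ and $s\le t$,*

$$\Lambda(t)\le\Lambda(s)+C\omega(\Lambda(s)),\qquad C=C(M,\gamma,T).$$

*Proof.* Put $\lambda=\Lambda(s)$. By (C.2), it suffices to treat large $\lambda$. Set

$$\kappa=2\sqrt\lambda,\qquad S=\frac{\gamma\log\kappa}{3C_0},\qquad h=\frac S{2M\kappa}.$$

*Step 1: second differences.* Suppose $\Lambda\le\kappa^2$ on $I=[r-h,r+h]$. Integrating (C.2) gives $\int_Iv\le2\kappa^2$.

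Let $P=\mathbf 1\{G\le2\kappa^2\}$. For spectral values $g>2\kappa^2$, we have $\sqrt g\le\sqrt2(g-\Lambda)/\kappa$. Hence

$$\|G^{1/2}(1-P)w\|\le\kappa^{-1}\sqrt{2v}\,\|w\|.$$

Freeze $B$ at time $r$. On $I$,

$$\|\dot w+Gw+B(r)Pw\|\le M\big(1+\kappa h^\gamma+\kappa^{-1}\sqrt{2v}\big)\|w\|.$$

Rescale $I$ to $[-1,1]$, and take $A_0=hG$ and $A_1=hB(r)P$. Then $\|A_1\|\le S$. For large $\kappa$, the rescaled error has $L^2$ norm at most

$$\sqrt2Mh(1+\kappa h^\gamma)+2M\sqrt h\le\kappa^{-\gamma/3}=e^{-C_0S}.$$

Lemma C.1 gives

$$F(r+h)-2F(r)+F(r-h)\le\log\kappa.\tag{C.4}$$

*Step 2: summation.* Suppose $\Lambda\le\kappa^2$ on $[s,t]$. By (C.2), $\Lambda$ increases by at most $C\kappa\log\kappa$ over any interval of length $2h$, and $|F'-\Lambda|\le2M\kappa$.

If $t-s\ge h$, let $\mu_i$ be the mean of $F'$ on $[s+ih,s+(i+1)h]$. Let $i_*$ index the last such interval contained in $[s,t]$. Then

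$$\mu_0\le\lambda+C\kappa\log\kappa,\qquad\Lambda(t)\le\mu_{i_*}+C\kappa\log\kappa.$$

By (C.4), $\mu_i-\mu_{i-1}\le h^{-1}\log\kappa$. Summing at most $T/h$ terms gives

$$\Lambda(t)\le\lambda+C\kappa\log\kappa+Th^{-2}\log\kappa\le\lambda+\frac{C\lambda}{\log\lambda}.$$

This also holds when $t-s<h$. For large $\lambda$, the right side is below $2\lambda<\kappa^2$. By continuity, $\Lambda$ never reaches $\kappa^2$ on $[s,T]$, so the bound holds throughout. □

### C.3 Stability and attainment

*Proof of Theorem 4.1.* Proposition C.2 and (C.2) give $F'(s')-F'(s)\le C\omega(\Lambda(s))$ for almost every $s<s'$. By concavity of $\omega$,

$$\begin{aligned}\Big(1-\frac tT\Big)F(0)+\frac tTF(T)-F(t)&=\frac1T\int_0^t\!\int_t^T\big(F'(s')-F'(s)\big)\,ds'\,ds\\&\le CT\,\omega\Big(\frac1T\int_0^T\Lambda\Big).\end{aligned}$$

Since $\Lambda\le2F'+4M^2$, the mean of $\Lambda$ is at most $C\ell$. Exponentiating gives (4.2). □

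*Proof of Theorem 4.4.* The forward bound is (C.3). Fix $0<s<t<s'$ and a difference that is nonzero on $[s,s']$. Put

$$\vartheta=\frac{t-s}{s'-s},\qquad\ell_0=\log\frac{\|w(s)\|}{\|w(s')\|}.$$

For $0<\eta<\vartheta$, Theorem 4.1 gives

$$\|w(t)\|\le Ce^{\eta\ell_0^+}e^{-\vartheta\ell_0}\|w(s)\|=Ce^{\eta\ell_0^+}e^{(1-\vartheta)\ell_0}\|w(s')\|.$$

Use the first expression if $\ell_0\ge\lambda(s'-s)$, and the second otherwise. This proves (2.1) with $T\eta$ in place of $\eta$.

For (C2), choose $N$ with $\lambda_N\le\lambda<\lambda_{N+1}$. Let $P_N$ project onto the first $N$ eigenvectors of $G$. For large $\lambda$ and $b\ge\eta\lambda$, the sphere $\{z\in\operatorname{ran}P_N:\|z\|=e^{-b}/2\}$ lies in the set $\|G^rz\|\le\rho$ of Assumption 4.3(b). On this sphere, the map

$$z\longmapsto P_{N-1}\big(u^{\theta_0+z}(T)-u^{\theta_0-z}(T)\big)$$

is odd, and it is continuous by (C.3). The Borsuk–Ulam theorem supplies a zero.

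The corresponding difference has $\|w(0)\|=e^{-b}$ and $\Lambda(0)\le\lambda_N\le\Lambda(T)$. Apply Proposition C.2 from $0$ to $t$ and from $t$ to $T$. It follows that $\Lambda(t)=\lambda(1+o(1))$, uniformly in $t$ and $b$. Integrating the first inequality of (C.2) gives (2.2). □

*Proof of Proposition 4.2.* Take $T=1$, $H=L^2(\mathbb R;\mathbb C)$ and $D=-\mathrm i\partial_y$. For large $\kappa$ and $\mu\in\{1,\log\kappa\}$, set

$$G=\kappa^2+\frac\kappa\mu|D|,\qquad F_0(t)=\kappa^2t+\frac{\kappa^2}\mu\Big(t+\frac{t^2}2\Big),$$

$$w(t,y)=\exp\big(-F_0(t)-\mu y^2/2+\mathrm i\kappa(1+t)y\big).$$

Then $\|w(t)\|=e^{-F_0(t)}\|w(0)\|$, and

$$\dot w+Gw=2\mathrm i\kappa yw+\frac\kappa\mu(|D|-D)w.$$

The last term has norm $o(\|w\|)$, because $\hat w$ is a Gaussian of width $\sqrt\mu$ centred at a frequency of at least $\kappa$.

For $\mu=\log\kappa$, take $B=-2\mathrm i\kappa y\mathbf 1\{|y|\le2\}$. The tail of the first term has relative norm $O(\kappa\mu^{1/4}e^{-2\mu})=o(1)$. Thus $w\in\mathcal P(4,1)$. Here $\ell\asymp\kappa^2$ and

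$$\tfrac12F_0(1)-F_0(\tfrac12)=\frac{\kappa^2}{8\mu}\asymp\frac\ell{\log\ell}.$$

For $\mu=1$, we have $\|\dot w+Gw\|\le C\kappa\|w\|\le C\|G^{1/2}w\|$, and the same defect is of order $\ell$. □

### C.4 Navier–Stokes

*Proof of Corollary 4.5.* Let $\mathsf P$ be the Leray projection and $G=1-\nu\mathsf P\Delta$. We use three standard facts (Métivier, 1978; Constantin & Foias, 1988; Temam, 1995).

1. In dimension two, solutions with bounded initial energy are uniformly bounded in $H^2$ on $[t_0,T]$ for each $t_0>0$. One may take $t_0=0$ for data bounded in $\operatorname{dom}G$.
2. In dimensions two and three, solutions uniformly bounded in $H^2$ on $[t_0,T]$ are uniformly bounded in every $H^r$ at each time in $(t_0,T]$.
3. The Stokes eigenvalues are asymptotic to $cN^{2/d}$.

These give Assumption 2.1 and the eigenvalue condition in Assumption 4.3. The difference $w=u-u'$ solves

$$\dot w+Gw+B(t)w=w,\qquad B(t)w=\mathsf P(u\cdot\nabla w+w\cdot\nabla u').$$

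On an interval with an $H^2$ bound, the equation bounds $\dot u$ and $\dot u'$ in $L^2$. By interpolation, $u$ and $u'$ are uniformly $1/8$-Hölder in time with values in $H^{7/4}\subset L^\infty\cap W^{1,3}$. Since $H^1\subset L^6$,

$$\|B(t)w\|\le C\big(\|u\|_{L^\infty}+\|\nabla u'\|_{L^3}\big)\|G^{1/2}w\|.$$

The same estimate applies to time increments of $B$. Hence (4.1) holds with $\gamma=1/8$.

In case (i), the first fact gives Assumption 4.3(a), and a small ball of $\operatorname{dom}G$ gives (b). In case (ii), both follow from the assumed $H^2$ bound. Theorems 4.4 and 2.3 complete the proof. □
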